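# A Short, Self-Contained Convergence Proof for the Scene-Adapted Plug-and-Play Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teodoro, Bioucas-Dias, and Figueiredo plug a scene-adapted Gaussian mixture denoiser into the *alternating direction method of multipliers* (ADMM), and state that the iterates converge to a global minimizer of an explicit cost. We give an elementary proof of this guarantee. One matrix inequality bounds the denoiser, and one completed square identifies its regularizer. Convergence then follows from three short estimates, using no prior result on ADMM, monotone operators, or duality. The argument needs only feasibility, so it also covers problems without Lagrange multipliers, which the original statement includes but the theorem cited in its proof does not.

## I. Introduction

Denoisers are now routinely used as priors in imaging inverse problems. In the *plug-and-play* (PnP) approach [2], [3], a denoiser is substituted for one proximal step of a splitting method, and it is then no longer clear that the method minimizes anything. Teodoro *et al.* [1] addressed this issue for a denoiser based on a *Gaussian mixture model* (GMM) with frozen posterior weights. Their main result has three parts:

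- **(a)** the denoiser is a symmetric matrix with spectrum in $[0,1)$ [1, Lemma 2 and its proof];
- **(b)** every symmetric matrix with spectrum in $[0,1]$ is the proximity operator of an explicit convex function [1, Theorem 2];
- **(c)** the PnP iteration converges to a minimizer, for arbitrary closed, proper, convex data terms, provided the problem is feasible [1, Corollary 2].

In [1], part (a) uses a tiling of the patches and two applications of Weyl's inequality. Part (b) uses Moreau's characterization [4] and a constrained minimization in eigenvector coordinates. Part (c) is delegated to Eckstein and Bertsekas [5, Theorem 8]. That theorem assumes a Kuhn–Tucker pair, a hypothesis omitted where it is quoted in [1]. Such a pair exists in the applications of [1], but need not exist under the hypotheses of (c).

Later analyses of linear denoisers also rely on general convergence theory. They assume a saddle point [6], or a real-valued data term and the existence of a minimizer [7]. Combettes [8, Proposition 3.9] shows, in much greater generality, that suitable sums of linearly composed proximity operators are proximity operators. Without multipliers, Ryu *et al.* [9] obtain asymptotic feasibility and optimality under strong duality.

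The work closest to our treatment of (c) is that of Jiao *et al.* [10]. They prove convergence of ADMM in Hilbert space, without multipliers, when the objective is strongly convex in the whole split variable. Here only the denoiser block is strongly convex, so their theorem does not apply. We follow their plan of showing that a residual is monotone and then square-summable. We carry it out in the coordinates of Spingarn's partial inverse [11], where each estimate takes a few lines, and we use compactness in place of their Cauchy-sequence argument.

The contributions are as follows.

- **(i)** Parts (a) and (b) are each reduced to one displayed formula. The manipulations are standard, and they remove the tiling, Weyl's inequality, Moreau's theorem, and the change of coordinates.
- **(ii)** Part (c) is proved from the subgradient inequality, with no constraint qualification. Existence and uniqueness of the minimizer come out of the same argument.
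- **(iii)** We make the hypotheses of (c) precise, since its most literal reading admits a counterexample (Section IV-C).

Section II treats ADMM, Section III linear denoisers, and Section IV the GMM denoiser and the main result. Section V returns to the two applications of [1], and Section VI concludes. The appendices contain the proofs of the two theorems and the lemma.

## II. Alternating Direction Method of Multipliers

### A. The SALSA Iteration

Let $g_1,\dots,g_J$ be closed, proper, convex functions on Euclidean spaces, and consider

$$
\min_{x\in\mathbb R^n}\; g(Hx)=\sum_{j=1}^J g_j(H_jx). \tag{1}
$$

Here $g(v)=\sum_j g_j(v_j)$, and the matrix $H$ obtained by stacking $H_1,\dots,H_J$ has full column rank. We call (1) *feasible* if its cost is finite somewhere. Write

$$
\operatorname{prox}_f(y)=\arg\min_x\; f(x)+\tfrac12\|x-y\|^2 .
$$

Given $\rho>0$ and any $v^0,u^0$, the instance of ADMM known as SALSA [12] computes, for $k\ge1$,

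$$
\begin{aligned}
x^k&=\arg\min_x\|Hx-v^{k-1}-u^{k-1}\|^2,\\
v^k&=\operatorname{prox}_{g/\rho}(Hx^k-u^{k-1}),\\
u^k&=u^{k-1}-Hx^k+v^k .
\end{aligned} \tag{2}
$$

The second step separates over the $J$ blocks. The PnP version uses a denoiser in block $J$.

### B. Convergence of SALSA

A *Kuhn–Tucker pair* for (1) is a pair $(x^*,p^*)$ with $p^*\in\partial g(Hx^*)$ and $H^Tp^*=0$. The next theorem is proved in Appendix A.

**Theorem 1.** *Suppose that one of the following holds:*

- **(i)** *problem (1) is feasible, $g_J$ is strongly convex, and $H_J$ has full column rank;*
- **(ii)** *problem (1) has a Kuhn–Tucker pair.*

*Then $x^k$ converges to a minimizer $\bar x$ of (1), and $v^k\to H\bar x$. In case (i), the minimizer is unique and $g(v^k)\to g(H\bar x)$. In case (ii), $u^k$ also converges.*

Case (i) is the one needed for the GMM denoiser. Case (ii) is classical [5]. We include its short proof so that every situation to which the argument of [1] applies is also covered here.

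## III. Linear Denoisers as Proximity Operators

Let $W$ be symmetric and positive semi-definite, with column span $S(W)$. Write $W=\bar Q\bar\Lambda\bar Q^T$, where the diagonal matrix $\bar\Lambda$ holds the nonzero eigenvalues and $\bar Q$ has orthonormal columns. The regularizer identified in [1] is

$$
\phi(x)=\iota_{S(W)}(x)+\tfrac12\,x^T\bar Q(\bar\Lambda^{-1}-I)\bar Q^Tx, \tag{3}
$$

where $\iota_{S(W)}$ equals $0$ on $S(W)$ and $+\infty$ elsewhere. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite.

**Theorem 2.** *If $0\preceq W\preceq\theta I$ with $0<\theta\le1$, then*

- **(i)** *$\phi$ is closed, proper, and convex, and it is strongly convex if $\theta<1$;*
- **(ii)** *$\operatorname{prox}_\phi(y)=Wy$ for every $y$.*

Taking $\theta=1$ gives both claims of [1, Theorem 2]. The proof is in Appendix B.

## IV. The GMM-Based Denoiser

### A. Analysis of the Denoiser

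Let $C_1,\dots,C_K\succeq0$ be the mixture covariances and $\sigma^2>0$ the noise variance. Patch $i$ has fixed weights $\beta^i_j\ge0$, with $\sum_j\beta^i_j=1$, and is extracted by the matrix $P_i$. Every pixel lies in $n_p$ patches, so $\sum_iP_i^TP_i=n_pI$. The denoiser of [1] is multiplication by

$$
W=\frac1{n_p}\sum_iP_i^TF_iP_i,\qquad
F_i=\sum_{j=1}^K\beta_j^i\,C_j(C_j+\sigma^2I)^{-1}. \tag{4}
$$

Choose $\gamma>0$ no smaller than any eigenvalue of any $C_j$. The following lemma is proved in Appendix C.

**Lemma 1.** *The matrix (4) is symmetric, and $0\preceq W\preceq\theta I$ with $\theta=\gamma/(\gamma+\sigma^2)<1$.*

Combining it with Theorem 2 identifies the prior.

**Corollary 1.** *The denoiser (4) is the proximity operator of the closed, proper, strongly convex function (3).*

### B. Convergence Proof

Set $g_J=\tau\phi$, with $\tau>0$. The statement in [1] has $\tau=1$. For $\tau=\rho$, block $J$ of the second step of (2) is exactly multiplication by $W$.

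**Corollary 2 (main result).** *Let $g_1,\dots,g_{J-1}$ be closed, proper, and convex. Let $W$ be given by (4), and let $H_J=I$. If the cost*

$$
\sum_{j=1}^{J-1}g_j(H_jx)+\tau\phi(x)
$$

*is finite somewhere, then it has a unique minimizer, and $x^k$ converges to it for every $\rho>0$ and every initialization.*

*More generally, let $W$ be any matrix allowed by Theorem 2, and let $H_j=I$ for some $j$, not necessarily $J$. Then $x^k$ converges to a minimizer of (1) whenever a Kuhn–Tucker pair exists.*

*Proof.* An identity block gives $H$ full column rank. The first claim is Theorem 1(i), since $g_J$ is strongly convex by Corollary 1. The second is Theorem 1(ii), since $g_J$ is closed, proper, and convex by Theorem 2. ∎

### C. On the Hypotheses

The wording of [1, Corollary 2] asks that some $H_j$ be the identity and that the domains of the $g_j$ intersect. The second condition must refer to the functions $g_j\circ H_j$, since otherwise the cost may be identically $+\infty$. The first holds with $j=J$ in the PnP algorithms of [1], and an arbitrary $H_J$ cannot be allowed without a further assumption.

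Both examples below have $n=1$, $\rho=\tau=1$, and $\phi(t)=t^2/2$. This corresponds to one-pixel patches with $K=1$ and $C_1=\sigma^2$.

*Example 1 (arbitrary $H_J$).* Take $J=2$, $g_1(t)=t$, $H_1=1$, and $H_2=0$. All domains are $\mathbb R$. Iteration (2) gives $v_1^k=v_1^{k-1}-1$ and $u_1^k=-1$, so $x^{k+1}=v_1^k+u_1^k\to-\infty$.

*Example 2 (no multipliers).* Take $J=3$ and $H_1=H_2=H_3=1$. Let $g_1(t)=-\sqrt t$ for $t\ge0$, with $g_1=+\infty$ elsewhere, and let $g_2=\iota_{(-\infty,0]}$. The only feasible point is $0$, and $\partial g_1(0)=\emptyset$. There is thus no Kuhn–Tucker pair, and the convergence statement of [5] does not apply. Corollary 2 gives $x^k\to0$.

## V. Applications to Data Fusion

### A. Hyperspectral Sharpening

The sharpening method of [1, Algorithm 1] is (2) with $J=3$, $H_3=I$, and finite convex quadratics $g_1$ and $g_2$. The denoiser acts on each band separately, so its matrix is block diagonal and obeys the bounds of Lemma 1. The point $x=0$ is feasible. By Theorems 2 and 1(i), the iterates converge to the unique minimizer, which recovers [1, Corollary 3].

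### B. Deblurring with Image Pairs

Here [1] keeps the data term

$$
f(x)=\tfrac12\|Bx-y_b\|^2+\tfrac\lambda2\|x-y_n\|^2,\qquad\lambda>0,
$$

in the $x$-step. The iteration becomes

$$
x^k=A(v^{k-1}+u^{k-1})+b,\qquad v^k=Wy^k,\qquad u^k=v^k-y^k,
$$

where $y^k=x^k-u^{k-1}$, $A=\rho\,(B^TB+(\lambda+\rho)I)^{-1}$, and $b=A(B^Ty_b+\lambda y_n)/\rho$. Eliminating $x,v,u$ gives the familiar Douglas–Rachford form [13],

$$
y^{k+1}=\tfrac12\bigl[I+(2A-I)(2W-I)\bigr]y^k+b .
$$

This map is a contraction, because $\|2A-I\|<1$ and $\|2W-I\|\le1$. Hence all the iterates converge. Their limits satisfy $x=v$, $\nabla f(x)=\rho u$, and, by Theorem 2, $-u\in\partial\phi(x)$. Thus $x$ minimizes $f+\rho\phi$.

## VI. Conclusion

The guarantee of [1] follows from the bound $0\preceq W\preceq\theta I$, a completed square, and the subgradient inequality. Because $\theta<1$, the regularizer is strongly convex. This makes the image iterates converge for every feasible choice of convex data terms, whether or not multipliers exist.

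## Appendix A: Proof of Theorem 1

Replacing $g$ by $g/\rho$, we may assume $\rho=1$. Let $\Pi$ be the orthogonal projector onto $S(H)$, and let $\Pi_\perp=I-\Pi$. For any sequence, write $\Delta a^k=a^k-a^{k-1}$.

The first step of (2) says that $Hx^k=\Pi(v^{k-1}+u^{k-1})$. Substituting this into the third step and projecting gives, for $k\ge1$,

$$
\Pi\,\Delta v^k=\Pi u^k,\qquad \Pi_\perp\Delta u^k=\Pi_\perp v^k. \tag{5}
$$

The optimality condition of the second step is $-u^k\in\partial g(v^k)$.

For any pair $(v,u)$, exchange the components orthogonal to $S(H)$:

$$
z=\Pi v+\Pi_\perp u,\qquad d=\Pi u+\Pi_\perp v .
$$

This map is linear and is its own inverse. By orthogonality and by (5), respectively,

$$
\langle u,v\rangle=\langle d,z\rangle,\qquad \Delta z^k=d^k. \tag{6}
$$

It suffices to prove that $d^k\to0$ and that $v^k$ converges to a minimizer $\bar v=H\bar x$ of $g$ over $S(H)$. Indeed, $Hx^{k+1}=\Pi v^k+\Pi d^k$ then tends to $H\bar x$, and $H$ is injective.

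### Case (i)

Let $\mu>0$ be a modulus of strong convexity of $g_J$. Since $-u^k\in\partial g(v^k)$, for all $w$ and all $k\ge1$,

$$
g(w)\ge g(v^k)+\langle u^k,v^k-w\rangle+\tfrac\mu2\|v_J^k-w_J\|^2. \tag{7}
$$

Since $H_J$ is injective, $\Pi_\perp w=0$ and $w_J=0$ together force $w=0$. Hence there is $c>0$ such that, for all $w$,

$$
\|\Pi_\perp w\|^2+\mu\|w_J\|^2\ge c\|w\|^2. \tag{8}
$$

*Step 1: $\|d^k\|$ is nonincreasing and $\sum_k\|\Pi u^k\|^2<\infty$.* (Monotonicity of the ADMM residual is known; see [10], [14].)

Let $k\ge2$. Add (7) at index $k$ with $w=v^{k-1}$ to (7) at index $k-1$ with $w=v^k$. By (6), the result is

$$
\langle d^k,\Delta d^k\rangle=\langle\Delta u^k,\Delta v^k\rangle\le-\mu\|\Delta v_J^k\|^2 .
$$

Using $\Pi_\perp\Delta d^k=\Pi_\perp\Delta v^k$, then (8), then (5), we obtain

$$
\begin{aligned}
\|d^{k-1}\|^2-\|d^k\|^2&=\|\Delta d^k\|^2-2\langle d^k,\Delta d^k\rangle\\
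&\ge\|\Pi_\perp\Delta v^k\|^2+2\mu\|\Delta v_J^k\|^2
\;\ge\; c\|\Delta v^k\|^2\;\ge\; c\|\Pi u^k\|^2 .
\end{aligned}
$$

The left side telescopes, which proves both claims.

*Step 2: $v^k$ is bounded and $\sum_k\|\Pi_\perp v^k\|^2<\infty$.*

Consider the Lagrangian value $\ell_k=g(v^k)+\langle\Pi_\perp u^k,v^k\rangle$. For $k\ge2$, inequality (7) gives $g(v^k)-g(v^{k-1})\ge-\langle u^{k-1},\Delta v^k\rangle$. Therefore, by (5),

$$
\begin{aligned}
\Delta\ell_k&\ge-\langle u^{k-1},\Delta v^k\rangle+\langle\Pi_\perp u^{k-1},\Delta v^k\rangle+\langle\Pi_\perp\Delta u^k,v^k\rangle\\
&=\|\Pi_\perp v^k\|^2-\langle\Pi u^{k-1},\Pi u^k\rangle .
\end{aligned} \tag{9}
$$

By feasibility, fix $w\in S(H)$ with $g(w)<\infty$. Put $t_k=\|v^k-w\|$ and $D=\|d^1\|$. By Step 1, both $\|\Pi u^k\|$ and $\|\Pi_\perp v^k\|$ are at most $D$. So (7) and (8) give

$$
\begin{aligned}
\ell_k&\le g(w)-\langle\Pi u^k,v^k-w\rangle-\tfrac\mu2\|v^k_J-w_J\|^2\\
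&\le g(w)+Dt_k+\tfrac12D^2-\tfrac c2t_k^2 .
\end{aligned}
$$

Summing (9) and inserting this bound yields

$$
\sum_{i=2}^k\|\Pi_\perp v^i\|^2+\tfrac c2t_k^2-Dt_k\;\le\; g(w)+\tfrac12D^2-\ell_1+\sum_{i\ge1}\|\Pi u^i\|^2 .
$$

The right side is a finite constant. The function $\tfrac c2t^2-Dt$ is bounded below and tends to infinity with $t$, so both claims follow.

*Step 3: passage to the limit.*

By Steps 1 and 2, $\|d^k\|^2=\|\Pi u^k\|^2+\|\Pi_\perp v^k\|^2$ is nonincreasing and summable. Hence

$$
\tfrac k2\|d^k\|^2\le\sum_{i\ge k/2}\|d^i\|^2\to0,
\qquad
\|z^k-z^0\|^2\le k\sum_{i\ge1}\|d^i\|^2,
$$

where the second bound is Cauchy–Schwarz applied to $z^k-z^0=\sum_{i=1}^kd^i$. For every $w\in S(H)$, applying (6) to the pair $(v^k-w,u^k)$ now gives

$$
\langle u^k,v^k-w\rangle=\langle d^k,z^k-w\rangle=o(k^{-1/2})\,O(k^{1/2})\to0. \tag{10}
$$

Let $\bar v$ be a cluster point of the bounded sequence $v^k$. It lies in $S(H)$, because $\Pi_\perp v^k\to0$. By (7), (10), and lower semi-continuity,

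$$
g(w)\ge g(\bar v)+\tfrac\mu2\|\bar v_J-w_J\|^2\qquad\text{for all }w\in S(H).
$$

Together with (8) and feasibility, this shows that $\bar v$ is the unique minimizer of $g$ over $S(H)$. All cluster points therefore coincide, and $v^k\to\bar v$.

Finally, (7) and (10) with $w=\bar v$ give $\limsup g(v^k)\le g(\bar v)$, so $g(v^k)\to g(\bar v)$ by lower semi-continuity. ∎

### Case (ii)

A Kuhn–Tucker pair is the same thing as a pair $(v^*,u^*)=(Hx^*,-p^*)$ with $-u^*\in\partial g(v^*)$ and $d^*=0$. For any such pair, $v^*$ minimizes $g$ over $S(H)$, since $u^*\perp S(H)$.

Adding the subgradient inequalities at $v^k$ and $v^*$, and using (6), gives $\langle d^k,z^k-z^*\rangle\le0$. Since $z^{k-1}=z^k-d^k$,

$$
\|z^k-z^*\|^2+\|d^k\|^2\le\|z^{k-1}-z^*\|^2. \tag{11}
$$

Thus $d^k\to0$ and $z^k$ is bounded, so $(v^k,u^k)$ has a cluster point. The graph of $\partial g$ is closed, so this cluster point is again such a pair. Using it in (11), the sequence $\|z^k-z^*\|$ is nonincreasing and tends to zero along a subsequence. Hence $(z^k,d^k)\to(z^*,0)$, that is, $(v^k,u^k)\to(v^*,u^*)$. ∎

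## Appendix B: Proof of Theorem 2

On the subspace $S(W)$ we have $\|\bar Q^Tx\|=\|x\|$, and $\bar\Lambda^{-1}-I\succeq(\theta^{-1}-1)I$. So $\phi$ is a quadratic form bounded below by $\tfrac12(\theta^{-1}-1)\|x\|^2$, restricted to a subspace. This proves (i).

The points where $\phi$ is finite are those of the form $Wa$. Since $\bar Q^TW=\bar\Lambda\bar Q^T$, we have $2\phi(Wa)=a^T(W-W^2)a$, and therefore

$$
2\phi(Wa)+\|Wa-y\|^2=(a-y)^TW(a-y)+y^T(I-W)y .
$$

As $W\succeq0$, the right side is minimal exactly when $Wa=Wy$. This proves (ii). ∎

## Appendix C: Proof of Lemma 1

Each matrix $C_j(C_j+\sigma^2I)^{-1}$ is symmetric, with eigenvalues $s/(s+\sigma^2)\in[0,\theta]$, where $s$ ranges over the eigenvalues of $C_j$. Taking convex combinations gives $0\preceq F_i\preceq\theta I$. Hence $W$ is symmetric and

$$
0\preceq W=\frac1{n_p}\sum_iP_i^TF_iP_i\preceq\frac\theta{n_p}\sum_iP_i^TP_i=\theta I. \qquad\blacksquare
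$$
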